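# Which Lyapunov Functions Survive Harmonic Truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncations of a Hurwitz harmonic state matrix can be unstable at all large orders. In this paper, we ask which time-domain stability certificates rule this out. We answer for real systems of dimension $n\ge2$ and for all Lyapunov functions that are norms in the state, periodic and continuously differentiable in time. Only constant Euclidean norms do. For such a norm multiplied by $e^{-q(t)}$, the supremum of the limiting growth rates of the truncations, over all certified systems, is exactly $\max\dot q$. For every other norm in the class it is infinite. We then consider periodic consensus systems and Markov chains with $n$ states, total rates at most one and arbitrary period. Their worst limiting growth rate is zero for $n=2$, positive for $n\ge3$, and asymptotic to $\frac1\pi\ln n$.

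## I. Introduction

Harmonic modelling replaces a linear time periodic (LTP) system $\dot x=A(t)x$ by a time invariant system with an infinite state matrix $\mathcal A-\mathcal N$ [2], [15]. Computations use the truncation $\mathcal A_m-\mathcal N_m$, which keeps the harmonics $|k|\le m$. Riedinger and Daafouz [11] pointed out that the truncations of a Hurwitz harmonic matrix may remain unstable however large $m$ is. They traced this to eigenvalues attached to the two edges of the truncation and gave a numerical example. The truncated harmonic Lyapunov equation then has no positive definite solution.

The available methods work around these eigenvalues. One can retain only selected eigenvalues [16], project the exponential of the truncated matrix [1], or truncate symbol equations and Toeplitz block matrix inequalities [11], [14]. These methods do not say when the truncated model itself is stable. Toeplitz theory supplies one sufficient condition, since a sectorial symbol has sectorial truncations. It also shows, by an example of Azoff and Clancey, that invertibility of all matrices in the convex hull of a symbol does not give invertibility of its Toeplitz operator (see [3, Ch. 3] for both facts). In control terms, the sufficient condition is a constant quadratic Lyapunov function. Many other certificates are in use, such as the periodic quadratic forms produced by harmonic Lyapunov equations and the polyhedral norms of robust stability [8]. To our knowledge, it has not been asked which of them protect the truncated models.

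We answer this question for $n\ge2$ and for all periodic families of norms that are $C^1$ in time, without any smoothness in the state. Theorem 1 computes the worst limiting growth rate that each of them allows. It shows that constant quadratic forms are the only safe certificates in this class, and that even stability under arbitrary switching gives no protection. Theorem 2 measures the effect when the coefficients are bounded. For consensus systems with rates at most one, the worst limiting growth rate is $(\frac1\pi+o(1))\ln n$.

Section II collects preliminaries and Section III states the problem. Section IV constructs unstable edge eigenvalues. The main result is proved in Section V, and consensus systems are treated in Section VI. Section VII gives an example in closed form and Section VIII concludes.

**Notations.** The imaginary unit is $j$, the transpose of $A$ is $A'$, and $\mathbf 1$ is the vector of ones. We set $\omega:=2\pi/T$ and $D:=d/dt$. For $I\subset\mathbb Z$, $\Pi_I$ keeps the harmonics $k\in I$ of a $T$-periodic function, and $\Pi_+$ keeps those with $k\ge0$. The conjugate function $\tilde f$ is obtained by multiplying the $k$-th harmonic of $f$ by $-j\,\mathrm{sign}\,k$. For an operator $M$, $\alpha(M)$ is the supremum of the real parts of its eigenvalues. The letter $K$ denotes various constants. Matrix functions are real, periodic and of class $L^\infty$.

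## II. Mathematical Preliminaries

### A. Truncations and the edge operator

In the Fourier basis, $\mathcal A-\mathcal N$ is the operator $A-D$ on $L^2([0\ T],\mathbb C^n)$. Its truncation $\mathcal A_m-\mathcal N_m$ is $\Pi_{[-m,m]}A-D$, acting on trigonometric polynomials of degree at most $m$.

**Definition 1.** The *edge operator* of $A$ is $\Pi_+A-D$, acting on $\Pi_+L^2$. We set $\alpha_+(A):=\alpha(\Pi_+A-D)$.

Cutting at another harmonic only translates the eigenvalues by a multiple of $j\omega$. The next proposition is the form of the spectral description of [11] that we need.

**Proposition 1.**

1. The limit $\alpha_\infty(A):=\lim_m\alpha(\mathcal A_m-\mathcal N_m)$ exists and equals $\max\{\alpha(\mathcal A-\mathcal N),\alpha_+(A)\}$.
2. If $A_k\to A$ boundedly and a.e., then $\liminf\alpha_+(A_k)\ge\alpha_+(A)$.

*Proof.* Let $B_k\to B$ strongly, as bounded operators on $L^2$ or on $\Pi_+L^2$. For a large real $\zeta$, the resolvents $R_k:=(\zeta+D-B_k)^{-1}$ and $R:=(\zeta+D-B)^{-1}$ are compact and uniformly bounded. Hence $R_k-R=R_k(B_k-B)R$ tends to zero in norm. By the continuity of isolated eigenvalues [7, Ch. IV], every eigenvalue of $B-D$ is a limit of eigenvalues of $B_k-D$. This proves 2).

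Apply the same fact to $\Pi_{[-m,m]}A\Pi_{[-m,m]}$ on $L^2$, and to $\Pi_{[0,2m]}A\Pi_{[0,2m]}$ on $\Pi_+L^2$. The eigenvalues $-j\omega k$ of the discarded harmonics escape to infinity. Therefore $\liminf\alpha(\mathcal A_m-\mathcal N_m)$ is at least the stated maximum.

Conversely, let $\lambda_m$ be a rightmost eigenvalue of $\mathcal A_m-\mathcal N_m$, with unit eigenvector $v_m$. Choose integers $k_m$ such that $\lambda_m+j\omega k_m$ is bounded. Then $w_m:=e^{-j\omega k_mt}v_m$ satisfies
$$\Pi_{I_m}Aw_m-\dot w_m=(\lambda_m+j\omega k_m)w_m,\qquad I_m:=[-m-k_m,\,m-k_m].$$
Thus $\dot w_m$ is bounded in $L^2$. Every subsequence has a further subsequence along which $w_m$ converges in $L^2$, the shifted eigenvalues converge, and $I_m$ tends to $\mathbb Z$ or to a half-line. The limit is an eigenpair of $A-D$ or, after a shift and possibly a complex conjugation, of the edge operator. ∎

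### B. Periodic norms

**Definition 2.** A *periodic norm* is a function $V(t,\xi)=|\xi|_t$ on $\mathbb R\times\mathbb R^n$ which is a norm in $\xi$, is $T$-periodic in $t$, and has a jointly continuous derivative $\partial_tV$. It *certifies* $A$ if, for some $c>0$, $e^{ct}V(t,x(t))$ is nonincreasing along every solution of $\dot x=A(t)x$.

We write $|g|_t^*$ for the dual norm and $|B|_t$ for the induced matrix norm, and we set $\|B\|_V:=\operatorname{ess\,sup}_t|B(t)|_t$. With $L:=\max|\partial_tV|/V$, we have
$$|\xi|_t\le e^{L|t-s|}|\xi|_s. \tag{1}$$
The subdifferential in $\xi$ is denoted by $\partial V(t,\xi)$. It is bounded and has a closed graph in $(t,\xi)$.

We will sometimes choose a vector in a nonempty compact convex set that depends on $t$ with a closed graph. We then take the element of least Euclidean norm, which is measurable in $t$.

## III. Problem Statement

If $V$ certifies $A$, then $\mathcal A-\mathcal N$ is Hurwitz. We say that $V$ *survives truncation* if, for every $A$ that it certifies, $\mathcal A_m-\mathcal N_m$ is Hurwitz for infinitely many $m$. This is a weak requirement, since the good orders may depend on $A$. Our aim is to find all such $V$ and, more precisely, to compute
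$$\Lambda(V):=\sup\{\alpha_\infty(A):\ V\text{ certifies }A\}.$$

Any $B$ becomes certified after subtracting $(\|B\|_V+L+1)Id_n$. To obtain $\Lambda(V)=+\infty$, it is therefore enough to show that
$$\sup_B\big(\alpha_+(B)-\|B\|_V\big)=+\infty. \tag{2}$$
The difficulty is that $B$ must be real, while edge eigenvectors are complex.

Rescaling time, we assume $T=2\pi$, except in Section VI.

## IV. Construction of Unstable Edge Eigenvalues

### A. Expanding pairs

We look for a real signal that becomes larger, at every instant, when one tail of its Fourier series is deleted.

**Definition 3.** Let $x$ be an $\mathbb R^n$-valued trigonometric polynomial of degree at most $d$. Let $u$ be a smooth $\mathbb C^n$-valued function having only harmonics $k>d$. Set
$$v:=x+u,\qquad h:=x+2\,\mathrm{Re}\,u,$$
so that $\Pi_{[-d,\infty)}h=v$. The pair $(x,u)$ is *expanding* for $V$ if there are $\rho<1$ and a bounded measurable $\mathbb R^n$-valued function $g$ with $g'v=1$ and $|h|_t|g|_t^*\le\rho$ for all $t$.

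By the Hahn–Banach theorem, such a $g$ exists as soon as
$$0<|h(t)|_t\le\rho\min_{\beta\in\mathbb R}|\mathrm{Re}\,v(t)+\beta\,\mathrm{Im}\,v(t)|_t\quad\text{for all }t. \tag{3}$$

**Lemma 1.** If $V$ has an expanding pair, then (2) holds with matrices $B(t)$ of rank at most one.

*Proof.* For $M>0$, set $B:=(Mh+\dot h)g'$. Then $\Pi_{[-d,\infty)}Bv-\dot v=Mv$, so $\alpha_+(B)\ge M$. On the other hand, $\|B\|_V\le\rho M+K$. ∎

Expanding pairs will be obtained by smoothing functions with poles. Let $x$ be a nowhere vanishing real trigonometric polynomial of degree at most $d$, with values in a plane $E\subset\mathbb R^n$.

**Definition 4.** A *tangent field* at $r$ is a function $y(t)=y^0+y^1\sin(t-r)$, with $y^0,y^1\in E$ and $y^0\notin\mathbb Rx(r)$, such that $\psi(t,\beta):=|x(t)+\beta y(t)|_t/|x(t)|_t$ satisfies, as $t\to r$,
$$|\psi(t,\beta)-1|\le K\beta^2+|\beta|\,o(|t-r|)\quad\text{uniformly for small }|\beta|, \tag{4}$$
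$$\min_{\beta\in\mathbb R}\psi(t,\beta)\ge1-o(|t-r|^2). \tag{5}$$

**Lemma 2.** Let $y_i$ be tangent fields at finitely many points $r_i$, distinct modulo $2\pi$. Let $\gamma_i\in\mathbb R$ and
$$a_0(t):=\sum_i\gamma_iy_i(r_i)\cot\frac{t-r_i}2 .$$
Assume that
$$\sum_i\gamma_iy_i(r_i)e^{-jkr_i}=0\quad\text{for }|k|\le d, \tag{6}$$
and that, for some $c>0$,
$$g'a_0(t)\le-c\quad\text{for all }t\notin\{r_i\}\text{ and }g\in\partial V(t,x(t)). \tag{7}$$
Then $V$ has an expanding pair.

*Proof.* Fix a smooth even function $\varphi$ supported in $[-\frac12,\frac12]$, with integral one and with vanishing moments of orders $1,\dots,2d+2$. For small $\eta>0$, define a periodic function by
$$\varphi_\eta(t):=\eta^{-1}\varphi\big(2\eta^{-1}\sin\tfrac t2\big)\cos\tfrac t2,\qquad|t|\le\pi.$$
It is supported in $[-\eta,\eta]$, and $\int\varphi_\eta f=f(0)$ for every trigonometric polynomial $f$ of degree at most $d+1$. Let
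$$H_\eta(t):=2\pi\tilde\varphi_\eta(t)=\mathrm{p.v.}\int_{-\pi}^{\pi}\varphi_\eta(r)\cot\frac{t-r}2\,dr.$$
Since $\varphi_\eta=O(\eta^{-1})$ and $\dot\varphi_\eta=O(\eta^{-2})$, we have $|H_\eta(t)|\le K/\max(\eta,|t|)$ for $|t|\le\pi$. Moreover, $H_\eta(t)\to\cot(t/2)$ uniformly away from $0$.

Set $b:=\sum\gamma_i\varphi_\eta(t-r_i)y_i(t)$ and $a:=2\pi\tilde b$. By (6), $b$ has no harmonics with $|k|\le d$. Hence
$$u:=\epsilon(a-2\pi jb),\qquad\epsilon:=\tau\eta^2,$$
has only harmonics $k>d$. We prove (3) for a small fixed $\tau>0$ and all sufficiently small $\eta$.

The function $r\mapsto(y_i(r)-y_i(t))\cot\frac{t-r}2$ is a trigonometric polynomial of degree one. Consequently,
$$a=a_0+\sum_i\gamma_i\Big(H_\eta(t-r_i)-\cot\frac{t-r_i}2\Big)y_i(t). \tag{8}$$

*Near $r_i$.* Write $a=\kappa x+\beta y_i$ and $a_0=\kappa_0x+\beta_0y_i$. The function $a_0-\gamma_iy_i(t)\cot\frac{t-r_i}2$ is continuous at $r_i$, hence so is $\kappa_0$. By (8), $\kappa\to\kappa_0$ uniformly and $|\beta|\le K/\max(\eta,|t-r_i|)$.

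By (4), $g'y_i(t)=o(|t-r_i|)$ for $g\in\partial V(t,x(t))$. Thus $\kappa_0|x|_t=g'a_0+o(1)$, and (7) gives $\kappa_0(r_i)<0$. It follows that $\kappa\le-c_1<0$ on a fixed neighbourhood of $r_i$.

For $l=1,2$, we have
$$|x+l\epsilon a|_t=(1+l\epsilon\kappa)\,|x|_t\ \psi\Big(t,\frac{l\epsilon\beta}{1+l\epsilon\kappa}\Big).$$
By (4), the last factor differs from $1$ by at most $\epsilon(K\tau+o(1))$, where $o(1)$ refers to $t\to r_i$ and is uniform in $\eta$. Fix $\tau$ and $\delta>0$ so that this error is at most $c_1\epsilon/4$ for $|t-r_i|\le\delta$.

For $\eta<|t-r_i|\le\delta$, we have $\mathrm{Im}\,v=0$, so the minimum in (3) is $|x+\epsilon a|_t$. For $|t-r_i|\le\eta$, $\mathrm{Im}\,v$ is a multiple of $y_i(t)$. By (5), the minimum is then at least $(1+\epsilon\kappa)|x|_t(1-o(\eta^2))$. In both cases, for small $\eta$, the ratio of $|h|_t$ to the minimum is at most
$$\frac{(1+2\epsilon\kappa)(1+c_1\epsilon/4)}{(1+\epsilon\kappa)(1-c_1\epsilon/4)}\le1-\frac{c_1\epsilon}4 .$$

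*At distance at least $\delta$ from all the $r_i$.* Here $\mathrm{Im}\,v=0$ and $a\to a_0$ uniformly. By (7) and the closed graph of $\partial V$, every $g\in\partial V(t,x+2\epsilon a)$ satisfies $g'a\le-c/2$ for small $\eta$. Hence $|x+\epsilon a|_t\ge|x+2\epsilon a|_t+c\epsilon/2$.

Finally, $h\to x$ uniformly, so $h$ does not vanish. This proves (3). ∎

### B. Periodic quadratic forms

**Proposition 2.** Let $V(t,\xi)^2=\xi'P(t)\xi$, where $P(t)$ is not a scalar function times a constant matrix. Then $V$ has an expanding pair.

*Proof.* There is a vector $e_1$ for which $P(t)e_1$ does not have a constant direction. Otherwise, every vector would be an eigenvector of $P(0)^{-1}P(t)$. Hence the $C^1$ function
$$\varrho(t):=\frac{e_2'P(t)e_1}{e_1'P(t)e_1}$$
is nonconstant for some vector $e_2$. By Sard's theorem, we may add a multiple of $e_1$ to $e_2$ so that $\varrho$ has zeros $r_1,\dots,r_{2l}$, $l\ge1$, all of them simple.

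Take $x:=e_1$, $d:=0$ and $y_i(t):=e_2-\dot\varrho(r_i)\sin(t-r_i)e_1$. Then $\psi^2=1+2\beta\,o(|t-r_i|)+\beta^2\kappa(t)$ with $\kappa$ continuous and positive. Thus (4) and (5) hold.

Let $\Delta(t):=\pm\prod\sin\frac{t-r_i}2$, with the sign chosen so that $\varrho/\Delta$ has a positive lower bound. The function $1/\Delta$ is $2\pi$-periodic and tends to zero as $\mathrm{Im}\,t\to\pm\infty$. Hence $-1/\Delta=\sum\gamma_i\cot\frac{t-r_i}2$ with $\sum\gamma_i=0$, which gives (6). We obtain $a_0=-e_2/\Delta$ and $g'a_0=-|e_1|_t\,\varrho/\Delta$, which gives (7). Lemma 2 applies. ∎

### C. Constant non-Euclidean norms

The normal map of an ellipse is projective. The next proof uses the fact that the normal map of any other planar unit ball crosses some projective map at least four times. This idea is familiar from Ghys's theorem on the Schwarzian derivative (see [10]). The kernel $S$ below is a trigonometric Loewner kernel.

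**Proposition 3.** Every constant non-Euclidean norm on $\mathbb R^n$ has an expanding pair.

*Proof.* The parallelogram law fails in some plane $E$, and we work in that plane.

*Step 1: coordinates.* Let the quadratic form $Q$ minimize $\max_{\xi\ne0}|1-Q(\xi)/V(\xi)^2|$. The minimum $\varepsilon$ lies in $(0,1)$, so $Q$ is positive definite. The quadratic forms make up a three-dimensional space whose nonzero elements have at most two zeros on the projective line. By Chebyshev's alternation theorem [5], the error takes the values $\pm\varepsilon$ alternately at four points of that line.

Use coordinates that are orthonormal for $Q$, and set $e(s):=(\cos s,\sin s)'$ and $e^\perp(s):=(-\sin s,\cos s)'$. Let $\Gamma$ be the set of pairs $(s,\theta)$, $|\theta-s|<\pi/2$, such that $e(\theta)$ is an outer normal to the unit ball at its boundary point of direction $e(s)$. It is the graph of a nondecreasing function, with the jumps filled in. We identify $(s,\theta)$ with $(s+\pi,\theta+\pi)$, which makes $\Gamma$ a compact closed curve.

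The derivative of $\ln V(e(s))$ is $\tan(\theta-s)$ a.e. Hence $\theta-s$ takes the signs $+,-,+,-$ in this order along $\Gamma$.

Call $(r,\theta_0)\in\Gamma$ *regular* if $\theta=\theta_0+\kappa(s-r)+o(|s-r|)$ on $\Gamma$ as $s\to r$, with $\kappa$ finite. This is the case for almost every $r$. For $z=(s,\theta)$ and $w=(r,\vartheta)$ in $\Gamma$, define
$$S(z,w):=\frac{\sin(\theta-\vartheta)}{\sin(s-r)}\ \ (s\not\equiv r\bmod\pi),\qquad Z(w):=e^\perp(\vartheta)e(r)'.$$
By monotonicity, $S\ge0$. If $w$ is regular, $S(\cdot,w)$ extends continuously to $\Gamma$.

*Step 2: a positive combination.* Parametrize $\Gamma$ by $\sigma:=s+\theta$. Then $s$, $\theta$ and $\delta:=\theta-s$ are Lipschitz functions of $\sigma$. By the area formula [6], for almost every $c$ the set $\{\delta=c\}$ is finite, and $d\delta/d\sigma$ exists and is nonzero on it. Choose such a $c$ close to $0$. By Step 1, this set consists of $2l\ge4$ points $z_i=(r_i,r_i+c)$.

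Since $ds/d\sigma=(1-d\delta/d\sigma)/2$, each $z_i$ is either regular or *vertical*, meaning that $ds/d\sigma=0$ and $d\delta/d\sigma=1$ there.

Let $\Delta(s):=\pm\prod\sin(s-r_i)$, with the sign chosen to agree with that of $\delta-c$ along $\Gamma$. Let $\gamma_i$ be the residue of $1/\Delta$ at $r_i$. Then $\gamma_i>0$ whenever $z_i$ is vertical.

For fixed $\theta$, the function $\sin(\theta-s-c)/\Delta(s)$ is $\pi$-antiperiodic in $s$. The function $e^\perp(s+c)e(s)'/\Delta(s)$ is $\pi$-periodic. Both tend to zero as $|\mathrm{Im}\,s|\to\infty$, because $2l\ge4$. Expanding the first in partial fractions and summing the residues of the second, we obtain
$$\sum_i\gamma_iS(z,z_i)=\frac{\sin(\theta-s-c)}{\Delta(s)}\ge c_0>0,\qquad\sum_i\gamma_iZ(z_i)=0, \tag{9}$$
for all $z=(s,\theta)\in\Gamma$ with $s\notin\{r_i\}$. The lower bound is clear away from the $z_i$. Near $z_i$, it follows from $|\delta-c|\ge K^{-1}|\sigma-\sigma_i|\ge K^{-1}|s-r_i|$.

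*Step 3: removal of the vertical points.* We claim that there are finitely many distinct regular points $w_i=(s_i,\theta_i)$ and real numbers $\nu_i$ such that
$$\sum\nu_iS(\cdot,w_i)>0\ \text{ on }\Gamma,\qquad\sum\nu_iZ(w_i)=0. \tag{10}$$
Suppose not. By Hahn–Banach separation in $C(\Gamma)$, some probability measure $\mu$ annihilates every such sum with $\sum\nu_iZ(w_i)=0$. Hence there is a linear form $\ell$ on matrices such that
$$\int S(\cdot,w)\,d\mu=\ell(Z(w))\quad\text{for every regular }w. \tag{11}$$

Let $z_i$ be vertical, and let $F:=\{(s,\theta)\in\Gamma:s=r_i\}$, which is a point or a segment. Take regular points $w_\pm=(r_i\pm\eta,\theta_\pm)$ with $\eta\to0$. On $F$,
$$S(\cdot,w_-)+S(\cdot,w_+)\ge\frac{\sin(\theta_+-\theta_-)}{\sin\eta}\to+\infty.$$
The right side of (11) is bounded, so $\mu(F)=0$.

Fatou's lemma now gives $\int S(\cdot,w)d\mu\le\ell(Z(w))$ at the endpoints $w$ of $F$. For $w=(r_i,\vartheta)$, both sides are linear in $e^\perp(\vartheta)$. Moreover, $e^\perp(r_i+c)$ is a nonnegative combination of the two endpoint vectors. The inequality therefore holds at $w=z_i$.

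Since $\gamma_i>0$ at vertical points, integrating (9) gives $c_0\le\sum\gamma_i\ell(Z(z_i))=0$. This contradiction proves (10).

*Step 4: conclusion.* Take $x(t):=e(t)$ and $d:=1$. At a regular point $(r,\theta_0)$ of slope $\kappa$, set
$$y(t):=e^\perp(\theta_0)-\kappa\sin(t-r)\,e(\theta_0).$$
This is a multiple of $e^\perp(\vartheta(t))$, where $\vartheta(t):=\theta_0+\arctan(\kappa\sin(t-r))$.

The vector $x(t)+\beta y(t)$ has polar angle $t+O(\beta)$, so its normal angles are $\vartheta(t)+O(\beta)+o(|t-r|)$. The subgradients of $\psi(t,\cdot)$ at $\beta$ are therefore $O(\beta)+o(|t-r|)$, which gives (4).

There is also an $s=r+O(|t-r|)$ with $(s,\vartheta(t))\in\Gamma$; if $\kappa=0$, take $s=r$. The function $\psi(t,\cdot)$ is minimal where $x(t)+\beta y(t)$ has polar angle $s$, hence at some $\beta=O(|t-r|)$. The subgradient inequality at $\beta=0$ then gives (5). Thus $y$ is a tangent field at $r$.

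Use these fields at $(s_i,\theta_i)$ and at $(s_i+\pi,\theta_i+\pi)$, both with weight $-\nu_i/2$. Since $\cot\frac s2-\cot\frac{s-\pi}2=2/\sin s$, we get
$$a_0(t)=-\sum_i\frac{\nu_i\,e^\perp(\theta_i)}{\sin(t-s_i)}.$$
Condition (6) holds for $k=0$ by cancellation in pairs, and for $k=\pm1$ by the second relation in (10). On $E$, each $g\in\partial V(e(t))$ equals $\lambda e(\theta)$, with $(t,\theta)\in\Gamma$ and $\lambda\ge\min_sV(e(s))$. Hence the first relation in (10) gives (7), and Lemma 2 applies. ∎

### D. Localization in time

A periodic norm may be non-Euclidean only on a short time interval. The next result moves an edge eigenvalue into any such interval. As in the study of limiting Toeplitz spectra [12], we use the analytic continuation of normalized logarithms of determinants.

For a Hilbert–Schmidt operator $X$ with norm $\|X\|_2$, we recall the following properties of the regularized determinant [13, Ch. 9]:

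- $\det_2(I-X)$ is analytic in $X$, and it vanishes exactly when $1$ is an eigenvalue of $X$;
- $|\det_2(I-X)|\le\exp(\|X\|_2^2/2)$;
- $\log\det_2(I-X)=-\sum_{k\ge2}\mathrm{tr}(X^k)/k$ when $\|X\|<1$.

**Proposition 4.** Assume that $\alpha_+(B)>c>0$. Let $\chi$ be the periodic indicator function of an arc of length $2\pi/p$, where $p$ is a positive integer. Then $B_N(t):=N\chi(t)B(Nt)$ satisfies $\alpha_+(B_N)>cN$ for all large multiples $N$ of $p$.

*Proof.* For $\mathrm{Re}\,\mu>0$, let $G_N(\mu):=(\mu+D/N)^{-1}\Pi_+$, acting on $L^2$. Then $\|G_N\|\le1/\mathrm{Re}\,\mu$, and $\|G_N\|_2^2=O(N)$ locally uniformly in $\mu$. Define
$$f(\mu):=\det\nolimits_2(I-G_1(\mu)B),\qquad f_N(\mu):=\det\nolimits_2\big(I-G_N(\mu)\,\chi\,B(N\cdot)\big).$$
In this half-plane, the zeros of $f$ are the edge eigenvalues of $B$. The zeros of $f_N$ are those of $B_N$ divided by $N$.

Let $g_k$ be the Fourier multiplier of $G_N$ and $\chi_l$ the Fourier coefficients of $\chi$. Then
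$$\|G_N\chi-\chi G_N\|_2^2=n\sum_l|\chi_l|^2\sum_k|g_{k+l}-g_k|^2=o(N),$$
because the inner sum is $O(1)$ for each fixed $l$ and $O(N)$ uniformly in $l$.

Set $X:=G_NB(N\cdot)$. Since $\chi^2=\chi$ and $\chi$ commutes with $B(N\cdot)$, we get for each $k\ge2$
$$\mathrm{tr}\big(G_N\chi B(N\cdot)\big)^k=\mathrm{tr}(\chi X^k)+o(N).$$
The operator $X$ commutes with the translation by $2\pi/p$, and the $p$ translates of $\chi$ sum to $1$. Hence $\mathrm{tr}(\chi X^k)=\mathrm{tr}(X^k)/p$. On the harmonics congruent to $r$ modulo $N$, with $0\le r<N$, $X$ acts as $G_1(\mu+jr/N)B$.

For $\mathrm{Re}\,\mu>2\|B\|_{L^\infty}$, the $k$-th term in the series of $N^{-1}\log f_N$ is $O(2^{-k})$ uniformly in $N$. Passing to the limit term by term yields
$$\frac1N\log f_N(\mu)\longrightarrow\phi(\mu):=\frac1p\int_0^1\log f(\mu+j\tau)\,d\tau. \tag{12}$$

Suppose that infinitely many $f_N$ have no zero in $\Omega:=\{\mathrm{Re}\,\mu>c\}$. For these $N$, the functions $N^{-1}\log f_N$ extend analytically to $\Omega$, and their real parts are locally uniformly bounded above. By the theorems of Vitali and Hurwitz, applied to their exponentials, $\phi$ extends analytically to $\Omega$. Differentiating the integral in (12) and continuing analytically, we obtain
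$$f(\mu+j)=\exp\Big(jp\,\frac{d\phi}{d\mu}\Big)f(\mu)\quad\text{on }\Omega.$$
By assumption, $f$ has a zero $\mu_0\in\Omega$. It must then vanish at $\mu_0+jk$ for all $k\ge0$. But pairing the eigenvalue equation with its eigenvector shows that every edge eigenvalue satisfies $\mathrm{Im}\,\mu\le\|B\|_{L^\infty}$. This is a contradiction. ∎

## V. Lyapunov Functions That Survive Truncation

The problem of Section III can now be solved.

**Theorem 1.** Let $n\ge2$ and let $V$ be a periodic norm on $\mathbb R^n$.

1. Assume that $V(t,\xi)=e^{-q(t)}(\xi'P_0\xi)^{1/2}$ with $P_0$ constant. Then $\alpha(\mathcal A_m-\mathcal N_m)<\max\dot q$ for every certified $A$ and every $m$, and
$$\Lambda(V)=\max_t\dot q(t).$$
2. In every other case, $\Lambda(V)=+\infty$.

In both cases, the supremum $\Lambda(V)$ is unchanged if $A$ is restricted to real trigonometric polynomials.

*Proof.* 1) After a constant change of basis, $P_0=Id_n$. Then $V$ certifies $A$ if and only if $\frac12(A+A')\le(\dot q-c)Id_n$ a.e. for some $c>0$. The Hermitian part of $\mathcal A_m-\mathcal N_m$ is a compression of $\frac12(A+A')$, which gives the upper bound.

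Now let $\lambda_0<\max\dot q$. Choose a real trigonometric polynomial $a<\dot q$ with $\max a>\lambda_0$. Then choose a trigonometric polynomial $w>0$ with $\lambda:=\int aw/\int w>\lambda_0$. By the Fejér–Riesz theorem, $w=|v|^2$, where $v$ is a polynomial in $e^{jt}$ without zeros in the closed unit disc.

The real function $(a-\lambda)w-\dot w/2$ has mean zero. It is therefore the real part of a trigonometric polynomial $\Phi$ having only negative harmonics. Set
$$z:=\lambda+\frac{\dot v}v+\frac\Phi w .$$
Then $\mathrm{Re}\,z=a$, and $zv-\dot v-\lambda v=\Phi/\bar v$ has only negative harmonics.

Since $n\ge2$, there are a real skew-symmetric matrix $J$ and a nonzero $e\in\mathbb C^n$ with $Je=je$. The matrix $A:=a\,Id_n+(\mathrm{Im}\,z)J$ is certified by $V$, and $ve$ is an eigenvector of its edge operator with eigenvalue $\lambda$. Replace $\mathrm{Im}\,z$ by a Fejér mean of high order. By Proposition 1, we obtain a certified trigonometric polynomial with $\alpha_\infty>\lambda_0$.

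2) We first prove (2). If every norm $|\cdot|_t$ is Euclidean, it follows from Proposition 2 and Lemma 1.

Otherwise, let $V_0:=|\cdot|_{t_0}$ be non-Euclidean. Proposition 3 and Lemma 1 give $B$ and constants $c,c_1$ with $\alpha_+(B)>c>c_1>\|B\|_{V_0}$. Apply Proposition 4 to a short arc containing $t_0$. By (1), $\|B_N\|_V\le c_1N$ if the arc is short enough. Hence $\alpha_+(B_N)-\|B_N\|_V\ge(c-c_1)N$, which proves (2).

The Fejér means $B^{(k)}$ of any $B$ converge to $B$ boundedly and a.e., and (1) gives $\limsup\|B^{(k)}\|_V\le\|B\|_V$. By Proposition 1, (2) therefore holds with trigonometric polynomials $B$. For such a $B$, set
$$A:=B-(\|B\|_V+L+1)Id_n.$$
Along the solutions, the upper right derivative of $V$ is at most $-V$, so $V$ certifies $A$. Finally, $\alpha_\infty(A)\ge\alpha_+(B)-\|B\|_V-L-1$, which is arbitrarily large. ∎

**Corollary 1.** For $n\ge2$, a periodic norm survives truncation if and only if it is constant and Euclidean. In that case, all truncations of all certified systems are Hurwitz. Any other periodic norm certifies a real trigonometric polynomial $A$ such that, for all large $m$ and every $\mathcal Q_m>0$, the equation
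$$(\mathcal A_m-\mathcal N_m)^*P_m+P_m(\mathcal A_m-\mathcal N_m)+\mathcal Q_m=0$$
has no positive definite solution.

*Proof.* A nonconstant periodic $q$ has $\max\dot q>0$, and a positive definite solution would make the truncation Hurwitz. The claims follow from Theorem 1. ∎

**Remark 1.** If $V$ is constant and non-Euclidean, it is a common Lyapunov function for all the values $A(t)$ of the system in Corollary 1. Thus, already for $n=2$, exponential stability under arbitrary switching does not imply stability of the high-order truncations.

**Remark 2.** Corollary 1 classifies certificates. It does not assert that an individual system with Hurwitz truncations has a constant quadratic Lyapunov function. The scalar case $n=1$ is not covered.

## VI. Consensus Systems and Markov Chains

Large growth rates in Theorem 1 require large coefficients. We now bound the coefficients and let the dimension grow. Consider
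$$\dot x=(C(t)-Id_n)x, \tag{13}$$
where $C$ is measurable and periodic, with any period, and each $C(t)$ is row stochastic. These are the consensus systems in which each agent has total coupling rate at most one. The norm $|x|_\infty$ is nonincreasing along their solutions.

Let $\Lambda_n$ be the supremum of $\alpha_\infty(C-Id_n)$ over this class. Taking adjoints shows that $A(t)$ and $A(-t)'$ have the same $\alpha_\infty$. Hence $\Lambda_n$ is also the worst case for the forward equations of periodic $n$-state Markov chains with exit rates at most one.

We need a bound on conjugate functions with values in $\ell^\infty_N$. Its logarithmic order is classical, and related sharp inequalities for martingale transforms are given in [9]. We claim no novelty for the bound, and prove it by Burkholder's good-$\lambda$ method [4] in order to keep track of the constant. Below, $\|f\|_p$ is the $L^p$ norm of $|f(t)|_\infty$ for the normalized measure on a period.

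**Lemma 3.** For $p>1$ and every bounded periodic $f$ with values in $\mathbb R^N$,
$$\|\tilde f\|_p\le2^{1/p}\Big(\frac p{p-1}\Big)^3\,\frac2\pi\ln(4Np^{p+1})\,\|f\|_p.$$

*Proof.* Extend $f$ and $\tilde f$ harmonically to the unit disc. Let $X$ and $Y$ be their values along a Brownian motion started at $0$ and stopped on the circle. Let $X^\star$ and $Y^\star$ be the suprema of $|X|_\infty$ and $|Y|_\infty$. Both lie in $L^p$, and $Y$ starts at $0$. For $a>0$, set
$$\frac1\delta:=\frac{2p}{\pi(p-1)^2}\ln(4Np^{p+1}),\qquad\kappa:=\frac{\pi(p-1)}{2p\,\delta a},$$
and let $\tau$ be the first time at which $|Y|_\infty=a$.

After time $\tau$, the process $\cos(\kappa X_i)\cosh(\kappa(Y_i-Y_i(\tau)))$ is a local martingale, being the real part of an analytic function of the Brownian motion. It starts from a value at most $1$. As long as $|X_i|\le\delta a$, its first factor is at least $\sin(\pi/2p)\ge1/p$.

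Apply the maximal inequality for positive supermartingales. The conditional probability that $|Y_i-Y_i(\tau)|$ reaches $(p-1)a$ while $|X_i|<\delta a$ is at most $2pe^{-\kappa(p-1)a}=1/(2Np^p)$. Summing over $i$ gives
$$\mathbb P(Y^\star>pa)\le\tfrac12p^{-p}\,\mathbb P(Y^\star\ge a)+\mathbb P(X^\star\ge\delta a).$$
Integration against $pa^{p-1}da$ yields $\|Y^\star\|_p\le2^{1/p}(p/\delta)\|X^\star\|_p$. Doob's inequality $\|X^\star\|_p\le\frac p{p-1}\|f\|_p$ finishes the proof. ∎

**Theorem 2.** We have $\Lambda_2=0$ and $\Lambda_n>0$ for $n\ge3$. There is an absolute constant $K$ such that, for all large $n$,
$$\frac1\pi\ln n-K\ \le\ \Lambda_n\ \le\ \frac1\pi\ln n+K\sqrt{\ln n}\,\ln\ln n.$$

*Proof. Two states.* In the coordinates $(x_1,x_1-x_2)$, the system is triangular, with diagonal entries $0$ and $-C_{12}-C_{21}\le0$. Every truncation is block triangular and has $\alpha=0$.

*Three or more states.* The norm $V(\xi):=\max\xi_i-\min\xi_i$ on the plane $\mathbb R^3/\mathbb R\mathbf 1$ has a hexagonal unit ball. Proposition 3 and Lemma 1 give $B$ of rank at most one with $\alpha_+(B)>b:=\|B\|_V$. Write $B=b\,wg'$ with $V(w)\le1$ and with $g$ of dual norm one.

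Represent $w$ by a vector in $[0,1]^3$. Since $g'\mathbf 1=0$ and $|g|_1=2$, the positive and negative parts $g_+$ and $g_-$ are probability vectors. The matrix
$$C:=wg_+'+(\mathbf 1-w)g_-'$$
is row stochastic and induces $wg'$ on the quotient. By block triangularity, $\alpha_\infty(b(C-Id_3))\ge\alpha_+(B)-b>0$. Rescaling time gives $\Lambda_3>0$. For $n>3$, add isolated agents.

*Upper bound.* The solutions of (13) are bounded, so $\alpha(\mathcal A-\mathcal N)\le0$. By Proposition 1, it remains to bound an edge eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda>0$.

Its eigenvector $v$ is continuous and satisfies $\dot v+(\lambda+1)v=\Pi_+h$, where $h:=Cv$ and $|h|_\infty\le|v|_\infty$. Hence
$$v(t)=\int_0^\infty e^{-(\lambda+1)s}(\Pi_+h)(t-s)\,ds,\qquad\Pi_+h=\tfrac12(h+h_0+j\tilde h),$$
where $h_0$ is the mean of $h$. Taking $L^p$ norms gives
$$\mathrm{Re}\,\lambda\ \|v\|_p\le\tfrac12\|\tilde h\|_p.$$

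Let $\nu:=\lceil\ln n\rceil$, and let $f$ have the $N:=n\nu$ real components $\mathrm{Re}(e^{2\pi jl/\nu}h_i)$. Then $|f|_\infty\le|v|_\infty$ and $|\tilde f|_\infty\ge\cos(\pi/\nu)|\tilde h|_\infty$. Lemma 3 with $p:=\sqrt{\ln n}$ gives the stated bound.

*Lower bound.* We use a variant of Fejér's polynomial. Let $d:=\lfloor n/4\rfloor$ and
$$\phi(s):=\frac1\pi\sum_{k=1}^d\Big(1-\frac k{d+1}\Big)\frac{e^{jks}}k,\qquad\psi:=2\,\mathrm{Im}\,\phi .$$
The function $\psi$ is a Fejér mean of the sawtooth $1-s/\pi$, $0<s<2\pi$, so $|\psi|\le1$. Moreover,
$$\Pi_+(j\psi)=\phi,\qquad|\dot\phi|\le\frac d{2\pi},\qquad\phi(0)\ge\frac{\ln d-1}\pi.$$
Set $R:=\phi(0)-1$ and $\omega:=\pi/d$, and assume that $n$ is large enough for $R\ge1$. For $0\le a<4$ and $0\le b<d$, define
$$v_{ab}(t):=j^a\phi\Big(\omega t-\frac{2\pi b}d\Big),\qquad h_{ab}(t):=j^{a+1}\big((R-1)\psi+\omega\dot\psi\big)\Big(\omega t-\frac{2\pi b}d\Big).$$
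Then $\Pi_+h=(R-1)v+\dot v$. Each $h_{ab}(t)$ is real or purely imaginary, and its modulus is at most $R$.

For every $t$, some $b$ satisfies $|\omega t-2\pi b/d|\le\pi/d$ modulo $2\pi$. The number $z:=v_{0b}(t)$ then has $\mathrm{Re}\,z\ge\phi(0)-\frac12$ and $|\mathrm{Im}\,z|\le\frac12$. The square with vertices $j^az$ contains all real and all purely imaginary numbers of modulus at most
$$\frac{|z|^2}{\mathrm{Re}\,z+|\mathrm{Im}\,z|}\ \ge\ \mathrm{Re}\,z-|\mathrm{Im}\,z|\ \ge\ R.$$
Thus every component of $h(t)$ is a convex combination of the components of $v(t)$. In other words, $h=Cv$ for a measurable row stochastic $C$ of size $4d$. The edge operator of $C-Id_{4d}$ has the eigenvalue $R-2$. Adding isolated agents, we get $\Lambda_n\ge\frac1\pi(\ln d-1)-3$. ∎

## VII. Example

Let $T:=2\pi$ and consider the periodic quadratic form
$$V(t,\xi)^2:=(\xi_1+\xi_2\sin t)^2+\xi_2^2/64 .$$
Take $d:=0$, $x:=(2,0)'$ and $u:=(-e^{2jt},\,2je^{jt})'$. Then $v=(2-e^{2jt},\,2je^{jt})'$ and $h=(4\sin^2t,\,-4\sin t)'$. The vector $g:=(1,\sin t)'$ satisfies $g'v=1$, $g'h=0$ and $|g|_t^*=1$. The pair is therefore expanding, with $\rho=1/2$.

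Following Lemma 1, define for $M\ge20$
$$A(t):=(Mh+\dot h)g'-\frac M2\,Id_2 .$$
In the coordinates $z_1:=\xi_1+\xi_2\sin t$ and $z_2:=\xi_2/8$, the system $\dot\xi=A\xi$ reads
$$\dot z=\begin{pmatrix}2\sin2t-\frac M2&8\cos t\\[2pt]-\frac12(M\sin t+\cos t)&-\frac M2\end{pmatrix}z .$$
Since $V$ is the Euclidean norm of $z$, we obtain
$$\dot V\le\Big(2+\tfrac14\sqrt{225+M^2}-\tfrac M2\Big)V\le-\tfrac74V,$$
so the system is exponentially stable.

On the other hand, $\Pi_+Av-\dot v=\frac M2v$, and $v$ has only the harmonics $0,1,2$. Hence, for every $m\ge1$, $e^{-jmt}v$ is an eigenvector of $\mathcal A_m-\mathcal N_m$ with the exact eigenvalue $\frac M2+jm$. A single function $V$ thus certifies a family of systems whose truncations of every order $m\ge1$ have arbitrarily large growth rates.

## VIII. Conclusion

For real systems of dimension at least two, we have computed the worst limiting growth rate of the harmonic truncations allowed by each periodic Lyapunov norm that is $C^1$ in time. Only constant Euclidean norms guarantee stable truncations. A scalar factor $e^{-q(t)}$ allows the rate $\max\dot q$, and any other departure allows arbitrarily large rates. For consensus systems and Markov chains with rates at most one, the failure starts at three states and its worst size is asymptotic to $\frac1\pi\ln n$. The scalar case, and the exact second term in the expansion of $\Lambda_n$, are not settled here.

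## References

[1] F. Bayer and R. I. Leine, "Explicit error bounds and guaranteed convergence of the Koopman-Hill projection stability method for linear time-periodic dynamics," arXiv:2503.21318, 2025.

[2] N. Blin, P. Riedinger, J. Daafouz, L. Grimaud-Salmon and P. Feyel, "Necessary and sufficient conditions for harmonic control in continuous time," *IEEE Trans. Automatic Control*, doi:10.1109/TAC.2021.3117540.

[3] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.

[4] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.* 1 (1973), 19–42.

[5] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[7] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[8] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters* 13 (1989), 59–64.

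[9] A. Osękowski, "Sharp inequalities for martingales with values in $\ell_\infty^N$," *Electron. J. Probab.* 18 (2013), no. 73.

[10] V. Ovsienko and S. Tabachnikov, *Projective Differential Geometry Old and New*, Cambridge University Press, 2005.

[11] P. Riedinger and J. Daafouz, "Solving infinite-dimensional harmonic Lyapunov and Riccati equations," arXiv:2203.09774, 2022.

[12] P. Schmidt and F. Spitzer, "The Toeplitz matrices of an arbitrary Laurent polynomial," *Math. Scand.* 8 (1960), 15–38.

[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.

[14] F. Vernerey, P. Riedinger and J. Daafouz, "A TBLMI framework for harmonic robust control," arXiv:2311.05934, 2023.

[15] N. M. Wereley, *Analysis and Control of Linear Periodically Time Varying Systems*, Ph.D. thesis, MIT, 1990.

[16] J. Zhou, T. Hagiwara and M. Araki, "Spectral characteristics and eigenvalues computation of the harmonic state operators in continuous-time periodic systems," *Systems & Control Letters* 53 (2004), 141–155.
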